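# GENERIC LINEAR CONVERGENCE IN LEARNING IDENTIFIABLE DICTIONARIES WITH LOW-RANK ATOMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact block coordinate descent is an inexpensive way to learn sparsifying dictionaries with low-rank atoms. However, its convergence theory concerns only subsequences, gives no rate, and assumes that no threshold or singular value tie occurs at any accumulation point. This work proves the absence of ties for the unmodified cyclic algorithm. For almost every training matrix, every run that meets a spark condition and an identifiability condition converges linearly to a single tie-free critical point. For large random training sets, conditioning of the dictionary replaces identifiability. For square or undercomplete dictionaries with a small penalty, a bound on the initial objective suffices, and nothing is assumed about later iterates. The results use no sparse generative model.

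***Index Terms*—** Dictionary learning, low-rank atoms, block coordinate descent, linear convergence, semialgebraic geometry.

## 1. INTRODUCTION

Dictionaries adapted to data provide sparse models for denoising and image reconstruction. Given signals $y_i$ forming the columns of $Y\in\mathbb C^{n\times N}$, one seeks a dictionary $D\in\mathbb C^{n\times J}$ and a sparse $C\in\mathbb C^{N\times J}$ with $Y\approx DC^H$. The DINO-KAT method of Ravishankar, Moore, Nadakuditi, and Fessler [1] requires each reshaped atom to have low rank and updates one column at a time. It contains SOUP-DIL [2, 3] as its unstructured case and has been applied to dynamic MRI [4].

The main theorem of [1] assumes that no update has a tie at any accumulation point. It concludes that these points are critical and that successive differences vanish. Both [1] and [2] conjecture that the assumption holds almost surely for absolutely continuous data.

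Stronger guarantees are known in other settings. Proximal dictionary learning converges as a whole sequence [5], by the Łojasiewicz method [6]. Coordinate descent for $\ell_0$ regression converges when extra "spacer" steps are inserted [7]. Xu [8] showed that one accumulation point with singular value gaps suffices for convergence of higher-order orthogonal iteration, but assumed the gaps. Linear rates for dictionary learning are known near a generating dictionary under sparse random models [9–11]. For rank-one tensor approximation, generic data yield convergence [12] and a linear rate [13] because all critical points are nondegenerate. That argument alone does not apply here: with ties, the iterates can jump at no cost, and accumulation points need not be critical.

In this work, we rule out these jumps with two dimension counts. The first shows that an atom used by enough signals cannot move in the limit. The second removes all remaining ties. This proves the conjecture of [1, 2] for identifiable runs and upgrades its conclusion to linear convergence. We do not prove the conjecture without restrictions, and a short example shows that our assumptions cannot simply be deleted.

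## 2. PROBLEM FORMULATION AND RESULTS

This section recalls the problem and algorithm of [1] and states our guarantees.

### 2.1. Dictionary Learning Problem Formulation

Fix $n=n_1n_2\ge2$, $1\le r\le\min(n_1,n_2)$, and $L>\lambda>0$. Let $R$ reshape a vector into an $n_1\times n_2$ matrix. The set of atoms
$$\mathcal A=\{d\in\mathbb C^n:\|d\|_2=1,\ \operatorname{rank}R(d)\le r\}$$
has real dimension $p=2r(n_1+n_2-r)-1$. With $z=(C,D)$ and $f(z)=\|Y-DC^H\|_F^2$, the problem is
$$\text{(P1)}\quad\min_z\ f(z)+\lambda^2\|C\|_0\quad\text{s.t.}\quad d_j\in\mathcal A,\ \|c_j\|_\infty\le L\ \ \forall j.$$
Let $g$ be this objective, set to $+\infty$ at infeasible points. A point is *critical* if its limiting subdifferential contains zero.

The code of signal $i$ is the column $x_i$ of $X=C^H$, with entries $x_{ji}$. The signal *uses* atom $j$ if $x_{ji}\ne0$, and is *unsaturated* if $\|x_i\|_\infty<L$. We write $e_i$ for standard basis vectors and $\sigma_k$ for singular values, with $\sigma_k=0$ beyond the size of the matrix.

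### 2.2. Algorithm

An iteration visits $j=1,\dots,J$. Using the latest $E_j=Y-\sum_{k\ne j}d_kc_k^H$, it sets
$$c_j\leftarrow\Pi\big(H_\lambda(E_j^Hd_j)\big),\qquad\text{then}\qquad R(d_j)\leftarrow M_r/\|M_r\|_F.\tag{1}$$
Here $H_\lambda$ zeroes entries of magnitude below $\lambda$, $\Pi$ projects each entry onto the disc of radius $L$, and $M_r$ is a best rank-$r$ approximation of $M=R(E_jc_j)$. If $c_j=0$, the atom is reset to $e_1$.

Both updates minimize $g$ exactly in their block [1, Props. 1–2]. A *run* is any sequence $z^t$ generated from a feasible $z^0$, with any choices of $M_r$. Every run is bounded, and $g(z^t)$ decreases to a limit $g^*$.

### 2.3. Convergence of the Learning Algorithm

Call $z$ *tie-free* if, for each $j$:

- no entry of $E_j^Hd_j$ has magnitude $\lambda$, and
- $\sigma_r(R(E_jc_j))>\sigma_{r+1}(R(E_jc_j))$ whenever $c_j\ne0$ and $r<\min(n_1,n_2)$.

The condition in [1] also admits $\sigma_r=0$ for a used atom when $1<r<\min(n_1,n_2)$. Our first result does not cover that case.

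**Theorem 1** *For any $Y$, suppose one accumulation point $z^*$ of a run is tie-free. Then $z^*$ is critical, the support of $C^t$ is eventually constant, $\sum_t\|z^t-z^{t-1}\|<\infty$, and $\|z^t-z^*\|=O(t^{-\gamma})$ for some $\gamma>0$.*

Theorem 1 adapts the arguments of [6, 8]. Our main result supplies its hypothesis. Put $m=3pJ$, and consider the following properties of a run.

**(A1)** For some $s\ge1$, at every accumulation point all codes are $s$-sparse and any $2s$ or fewer atoms are linearly independent.

**(A2)** At some accumulation point, the following holds for every set $I$ obtained by removing at most $m$ signals from the unsaturated ones. If $A=[a_1,\dots,a_J]$ satisfies
$$a_j\perp d_j\ \ \forall j,\qquad Ax_i\in\operatorname{span}\{d_j:x_{ji}\ne0\}\ \ \forall i\in I,\tag{2}$$
then $A=0$.

Assumption (A1) is the usual spark condition. For $J\le n$, it holds with $s=J$ whenever the limiting dictionaries have full column rank. Assumption (A2) says that the fitted signals and their supports determine the atoms to first order, even after $m$ signals are deleted (see [14] for related identifiability conditions). Neither assumption involves the threshold or a gap in the atom update.

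We use two simple facts about (A2). It holds if each atom is the only atom used by more than $m$ unsaturated signals. Conversely, it implies that each atom is used by more than $m$ unsaturated signals: otherwise, remove them and take $A$ with only that column nonzero.

**Theorem 2** *There is a Lebesgue null set $\mathcal N\subset\mathbb C^{n\times N}$ such that, for $Y\notin\mathcal N$, every run satisfying (A1) and (A2) converges to a tie-free critical point $z^*$. The support of $C^t$ is eventually constant, and*
$$\|z^t-z^*\|\le K\zeta^t$$
*for some $K<\infty$ and $\zeta\in(0,1)$ depending on the run.*

A single null set serves all initializations, including those computed from $Y$. The next theorem verifies the assumptions for random data.

**Theorem 3** *Let the signals be i.i.d. from an absolutely continuous law $\mu$ whose support contains the ball $\{\|y\|_2\le B\}$, $B>0$. Each statement below holds with probability at least $1-Ke^{-\kappa N}$, where $K,\kappa>0$ do not depend on $N$.*

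*(a) Fix $\sigma\in(0,1]$ with $\lambda<\sigma^2B$. The conclusions of Theorem 2 hold for every run that satisfies (A1) and has an accumulation point at which all signals are unsaturated and any $2s$ or fewer atoms have smallest singular value at least $\sigma$.*

*(b) Let $J\le n$ and $\lambda<\lambda_0$. The conclusions of Theorem 2 hold for every run with*
$$g(z^0)\le\sum_{k>J}\sigma_k(Y)^2+\varepsilon_0N.\tag{3}$$
*Here $\lambda_0,\varepsilon_0>0$ depend only on $\mu,B,n,L$, and $n\lambda_0^2\le\varepsilon_0$.*

In (a), the constants do not depend on $L$, and saturation is impossible once $\sigma L>\|Y\|_F+\sqrt{g(z^0)}$.

Part (b) assumes nothing about accumulation points. For example, let $J=n$ and $\|y_i\|_2\le L$ almost surely. Take $D^0$ to be the unitary 2D DCT, whose atoms have rank one, and $C^0=H_\lambda(Y^HD^0)$. Then $g(z^0)\le nN\lambda^2$, so (3) holds for every $r$. The constants in Theorem 3 come from covering a sphere and do not give practical sample sizes.

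## 3. CONVERGENCE ANALYSIS

This section proves the three theorems. The letter $K$ denotes constants that may change from line to line.

Dimensions are real unless stated otherwise. We use the following facts about semialgebraic sets [15]. They are closed under projection, which does not increase dimension. A family with base of dimension $k$ and fibers of dimension at most $l$ has dimension at most $k+l$. A set of less than full dimension is null.

### 3.1. Limits of Iterations

The minimizers of $|\xi-x|^2+\lambda^2\mathbf 1_{x\ne0}$ over $|x|\le L$ form the set
$$T(\xi)=\begin{cases}\{0\},&|\xi|<\lambda,\\ \{0,\xi\},&|\xi|=\lambda,\\ \{\Pi(\xi)\},&|\xi|>\lambda.\end{cases}$$
For a pair of feasible points $(z,z')$, put
$$E_j=Y-\sum_{k<j}d'_k(c'_k)^H-\sum_{k>j}d_kc_k^H,\qquad \xi_{ji}=d_j^HE_je_i.\tag{4}$$
Call the pair *neutral* if, for all $i,j$:

- **(N1)** both $x_{ji}$ and $x'_{ji}$ belong to $T(\xi_{ji})$;
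- **(N2)** both $d_j$ and $d'_j$ maximize $\operatorname{Re}\,d^HE_jc'_j$ over $d\in\mathcal A$.

When $c'_j\ne0$, (N1) gives
$$\alpha_j:=d_j^HE_jc'_j=\sum_i\xi_{ji}\overline{x'_{ji}}>0.\tag{5}$$

**Proposition 1** *For every accumulation point $z$, there are accumulation points $z',z''$ such that $(z,z')$ and $(z',z'')$ are neutral. If $z$ is tie-free, then $z'=z$.*

*Proof:* Take a subsequence along which $(z^t,z^{t+1},z^{t+2})\to(z,z',z'')$. The intermediate iterates consist of blocks of these points, so they converge too.

After the first iteration, all nonzero coefficients have magnitude at least $\lambda$. The feasible points with this property form a compact set on which $g$ is continuous. Hence every intermediate limit has value $g^*$. Comparing with a fixed competitor and passing to the limit shows that each new block is a block minimizer. The old block gives the same value, so it is one too. This proves (N1) and (N2). The same lower bound on coefficients shows that $c_j=0$ implies $d_j=e_1$ at every accumulation point.

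Suppose $z$ is tie-free and its first $j-1$ column pairs are unchanged. Then (4) gives the matrix $E_j$ of $z$, and (N1) gives $c'_j=c_j$. If this vector is zero, both atoms equal $e_1$. Otherwise $E_jc_j\ne0$ by (5), and the maximizer in (N2) is unique. Induction gives $z'=z$. ■

### 3.2. Proof of Theorem 1

By Proposition 1, $z^*$ minimizes $g$ in each block. Since $f$ is smooth and $g-f$ is block separable, $z^*$ is critical.

Write $\delta_t=\|z^t-z^{t-1}\|$ and $\Delta_t=g(z^t)-g^*$. Because $z^*$ has no ties, all steps of an iteration tend to $z^*$ as its starting point does. Thus there is a neighborhood $U$ of $z^*$ such that, if $t\ge2$ and $z^{t-1}\in U$, the support equals that of $C^*$ throughout iteration $t$.

During such an iteration, a coding step projects $E_j^Hd_j$ onto a convex set containing the old $c_j$. It therefore lowers $f$ by at least the squared length of the step.

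For an atom step $d\to\hat d$ with $c_j\ne0$, put $\vartheta=\sigma_{r+1}(M)/\sigma_r(M)$, or $\vartheta=0$ if $r=\min(n_1,n_2)$. The matrix $M'=M-(1-\vartheta)M_r$ has $\vartheta M_r$ as a best rank-$r$ approximation, so $\operatorname{Re}\langle M',R(\hat d-d)\rangle\ge0$. The decrease in $f$ is therefore
$$2\operatorname{Re}\langle M,R(\hat d-d)\rangle\ge(1-\vartheta)\|M_r\|_F\,\|\hat d-d\|_2^2.$$
Unused atoms remain $e_1$. After shrinking $U$, we obtain
$$\delta_t^2\le K(\Delta_{t-1}-\Delta_t).\tag{6}$$

Let $G$ equal $f$ at feasible points with $\operatorname{supp}C\subset\operatorname{supp}C^*$, and $+\infty$ elsewhere. Its domain is a product over blocks. Just after a block is updated, its negative partial gradient is a regular normal to its factor. Since $\nabla f$ is locally Lipschitz, $\operatorname{dist}(0,\partial G(z^t))\le K\delta_t$.

A semialgebraic function that is continuous on its closed domain satisfies $|G-G(z^*)|^\theta\le K\operatorname{dist}(0,\partial G)$ near a critical point $z^*$, for some $\theta\in[1/2,1)$ [16]. Shrinking $U$ again gives
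$$\Delta_t^\theta\le K\delta_t.\tag{7}$$

If $z^{t-1},z^t\in U$, then (6), (7), and concavity yield $\delta_{t+1}^2\le K\delta_t(\Delta_t^{1-\theta}-\Delta_{t+1}^{1-\theta})$. Hence
$$2\delta_{t+1}\le\delta_t+K(\Delta_t^{1-\theta}-\Delta_{t+1}^{1-\theta}).$$
Summing shows that the length traveled from $z^t$, up to and including a first exit from $U$, is at most $\delta_t+K\Delta_t^{1-\theta}$. Starting when $z^{t-1}$ is sufficiently close to $z^*$ rules out an exit. The run thus has finite length and converges to $z^*$. For large $t$,
$$\|z^t-z^*\|\le K\Delta_{t-1}^{1-\theta},\qquad \Delta_t^{2\theta}\le K(\Delta_{t-1}-\Delta_t).\tag{8}$$
The last recursion gives geometric decay if $\theta=1/2$, and $\Delta_t=O(t^{-1/(2\theta-1)})$ otherwise [17]. ■

### 3.3. Ruling Out Moving Atoms

Three consecutive dictionaries have only $m$ degrees of freedom. We show that each signal affected by a jump costs at least one.

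**Proposition 2** *For almost every $Y$, the following holds. Let $(z,z')$ and $(z',z'')$ be neutral, with all three points meeting the conditions in (A1). Then all but at most $m$ signals $i$ satisfy both:*

*(i) $x'_i=x_i$;*

*(ii) if $\|x_i\|_\infty<L$, then $d'_j=d_j$ for every $j$ with $x_{ji}\ne0$.*

*Proof:* We may fix $s\le J$. Fix also $D,D',D''\in\mathcal A^J$ meeting the spark condition. Condition (N1) separates over signals. Let $\mathcal B$ be the set of $y\in\mathbb C^n$ admitting $s$-sparse codes $u,u',u''$ that obey (N1) for both pairs but violate (i) or (ii). We claim that
$$\dim\mathcal B\le2n-1.\tag{9}$$
It suffices to prove this for each choice of the three supports.

*Case 1: a code changes.* Suppose $u\ne u'$, and let $S$ be the union of their supports. Put
$$\xi_k=d_k^H\Big(y-\sum_{l<k}d'_lu'_l-\sum_{l>k}d_lu_l\Big).$$
By (N1), the vector $(\xi_k)_{k\in S}$ determines $u$ and $u'$, and hence $D_S^Hy$. One of its entries has magnitude $\lambda$, so it ranges over a set of dimension at most $2|S|-1$. Since $D_S$ has full column rank, $y$ has $2n-2|S|$ further degrees of freedom. This gives (9). The case $u'\ne u''$ is identical, using $D'$.

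*Case 2: $u=u'=u''$.* Then (ii) fails. Let $S=\operatorname{supp}u$, and let $j$ be the largest index in $S$ with $d'_j\ne d_j$. Since $u$ is unsaturated, (N1) gives, for $k\in S$,
$$d_k^H\Big(y-\sum_{l<k}d'_lu_l-\sum_{l\ge k}d_lu_l\Big)=0,\tag{10}$$
$$(d'_k)^H\Big(y-\sum_{l<k}d''_lu_l-\sum_{l\ge k}d'_lu_l\Big)=0.\tag{11}$$
Regard these as linear equations in $(y,u)\in\mathbb C^n\times\mathbb C^S$. The solutions of (10) have complex dimension $n$. If one of them violates (11), the common solutions have complex dimension at most $n-1$, and (9) follows.

Suppose instead that (10) implies (11). Taking $u=0$ shows that the columns of $D'_S$ lie in $V=\operatorname{range}D_S$. Being independent, they span $V$.

Now take $u=e_j$ and the unique $y\in V$ solving (10). For $k>j$ in $S$, we have $d'_k=d_k$, so (10) gives $(d'_k)^H(y-d'_j)=0$. For $k\le j$ in $S$, (11) gives the same equation. Thus $y-d'_j$ lies in $V$ and is orthogonal to $V$, so $y=d'_j$. Equation (10) with $k=j$ now reads $d_j^Hd'_j=1$. Both vectors have unit norm, so $d'_j=d_j$, a contradiction. This proves (9).

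The sets $\mathcal B$ form a semialgebraic family over the triples of dictionaries. The tuples $(D,D',D'',Y)$ for which at least $m+1$ columns of $Y$ lie in $\mathcal B$ therefore have dimension at most
$$3pJ+2nN-(m+1)=2nN-1.$$
Their projection onto $Y$ is null. ■

### 3.4. Ruling Out Ties

Once the atoms are fixed, a second count handles the remaining signals. It does not presuppose that $z$ is critical.

**Proposition 3** *For almost every $Y$, the following holds. Let $(z,z')$ be neutral, with both points meeting the conditions in (A1) and $z$ meeting that in (A2). Suppose $D'=D$ and at most $m$ codes differ. Then $z'=z$, no $|\xi_{ji}|$ equals $\lambda$ or $L$, and $\sigma_r(R(E_jc_j))>\sigma_{r+1}(R(E_jc_j))$ for all $j$.*

*Proof:* Each atom is used by more than $m$ signals at $z$, so every $c'_j$ is nonzero. Multiplying $d_j,c_j,c'_j$ by a common phase preserves all hypotheses and conclusions. We may thus assume that the first nonzero entry of each $d_j$ is positive.

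Let $\Gamma=\operatorname{supp}X\cup\operatorname{supp}X'$. If $X=X'$ and some pair $(j,i)\notin\Gamma$ has $|\xi_{ji}|=\lambda$, add one such pair to $\Gamma$. It suffices to exclude two events:

- **(E1)** $|\xi_{ji}|\in\{\lambda,L\}$ for some $(j,i)\in\Gamma$;
- **(E2)** $\sigma_r(R(E_jc'_j))=\sigma_{r+1}(R(E_jc'_j))$ for some $j$.

Indeed, without (E1), condition (N1) gives $X'=X$, no pair was added, and $|\xi_{ji}|<\lambda$ outside $\Gamma$.

*Independent equations.* Let $P_j$ project onto $d_j^\perp$. We claim that the linear map
$$\Lambda(Y)=\Big((d_j^Hy_i)_{(j,i)\in\Gamma},\ (P_jYc'_j)_{j=1}^J\Big)\in\mathbb C^\Gamma\times\prod_jd_j^\perp$$
is onto. Its adjoint sends $(Q,A)$, with $Q$ supported on $\Gamma$ and $a_j\perp d_j$, to $DQ+AX'$. Suppose this is zero.

From the unsaturated signals, remove those whose code changes, or the one belonging to the added pair. At most $m$ are removed. For each remaining signal, $x'_i=x_i$ and column $i$ of $\Gamma$ is $\operatorname{supp}x_i$. Hence (2) holds and $A=0$. Every column of $Q$ is $2s$-sparse, so (A1) gives $Q=0$. Thus $\Lambda$ is onto, and its fibers have dimension
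$$2nN-2|\Gamma|-2J(n-1).\tag{12}$$

*Parameters for an atom.* Put $q_j=E_jc'_j/\alpha_j$, with $\alpha_j$ from (5). By (N2), $R(d_j)$ is a best rank-$r$ approximation of $R(q_j)$. Consider all pairs $(d,q)$, $d\in\mathcal A$, with this property.

If $R(d)$ has rank $r$, the Eckart–Young theorem describes the possible matrices $R(q-d)$. Their row and column spaces are orthogonal to those of $R(d)$, and their spectral norm is at most $\sigma_r(R(d))$. These pairs therefore have dimension
$$p+2(n_1-r)(n_2-r)=2n-1.$$
Equality $\sigma_r(R(q))=\sigma_{r+1}(R(q))$ requires equality in the norm bound, which costs at least one dimension. If $R(d)$ has rank below $r$, then $q=d$, and such pairs have dimension below $p\le2n-1$.

Fixing the phase removes one dimension from each set. So $(d_j,q_j)$ ranges over a set of dimension $2n-2$, and of dimension at most $2n-3$ if (E2) holds for $j$.

*The count.* Fix $\Gamma$ and the supports of $X$ and $X'$, for which there are finitely many choices. The parameters
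$$\omega=\big((\xi_{ji})_{(j,i)\in\Gamma},\ (d_j,q_j)_{j=1}^J\big)$$
determine $X$ and $X'$ through (N1). They therefore determine $\alpha_j$, the matrices $Y-E_j$, and the map $\Lambda$. They also determine its value at $Y$, since
$$d_j^Hy_i=\xi_{ji}+d_j^H(Y-E_j)e_i,\qquad Yc'_j=\alpha_jq_j+(Y-E_j)c'_j.$$
Under (E1) or (E2), $\omega$ lies in a semialgebraic set of dimension at most $2|\Gamma|+2J(n-1)-1$. Restrict this set to parameters for which $\Lambda$ is onto. Adding (12) shows that the corresponding matrices $Y$ have dimension at most $2nN-1$. ■

### 3.5. Proof of Theorem 2

Discard the null sets of Propositions 2 and 3. Let $z$ be the accumulation point in (A2), and take $z',z''$ from Proposition 1. Every atom is used by more than $m$ unsaturated signals, so Proposition 2 gives $D'=D$, with at most $m$ codes changing. By Proposition 3, $z$ is tie-free. Theorem 1 now gives convergence to $z$, criticality, and an eventually constant support.

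For the rate we use generic nondegeneracy, in the spirit of [12, 13]. Define a product manifold $\mathcal M$ as follows. A coefficient is fixed at zero if its limit $|\xi_{ji}|$ is below $\lambda$. It ranges over the annulus $\lambda<|x|<L$ if $\lambda<|\xi_{ji}|<L$, and over the circle $|x|=L$ if $|\xi_{ji}|>L$. Atoms have unit norm and rank exactly $r$.

By Proposition 3, $z$ and all late intermediate iterates lie in $\mathcal M$. Each update minimizes $f$ over its factor, so it makes that block of the Riemannian gradient vanish. Consequently,
$$\|\operatorname{grad}_{\mathcal M}f(z^t)\|\le K\delta_t.\tag{13}$$

Choose a nonzero entry of each $d_j$. Let $\mathcal M_0\subset\mathcal M$ be the submanifold on which these entries are real and positive, and let $\tilde z\in\mathcal M_0$ be the phase rotation of $z$. Only finitely many manifolds $\mathcal M_0$ can arise as $Y$ and the run vary.

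The map $\Phi(C,D)=DC^H$ on $\mathcal M_0$ is an immersion at $\tilde z$. To see this, suppose a tangent vector satisfies $\dot DX+D\dot X=0$, and write $\dot d_j=a_j+\beta_jd_j$ with $a_j\perp d_j$. Then (2) holds, so $A=0$. The norm constraint makes $\beta_j$ imaginary, while the phase constraint makes it real. Hence $\dot D=0$, and (A1) gives $\dot X=0$.

For a smooth submanifold of Euclidean space, the squared distance from almost every point has only nondegenerate critical points [18, Thm. 6.6]. Cover the open set where $\Phi$ is an immersion by countably many pieces on which it is an embedding, and discard the resulting null sets for every $\mathcal M_0$. Then $\tilde z$ is a nondegenerate critical point of $f|_{\mathcal M_0}$, and near it
$$|f-f(z)|\le K\|\operatorname{grad}_{\mathcal M_0}f\|^2\le K\|\operatorname{grad}_{\mathcal M}f\|^2.$$
Phase rotations are isometries of $\mathcal M$ that preserve $f$. The inequality between the outer terms therefore holds near $z$ in $\mathcal M$. Together with (13), it gives (7) with $\theta=1/2$, and (8) gives linear convergence. ■

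### 3.6. Proof of Theorem 3

Almost surely, $Y$ avoids all the null sets above. We use two observations.

*Coverage.* For $0<\rho\le B$ and $\eta>0$, there is $\phi(\rho,\eta)>0$ such that, with probability at least $1-Ke^{-\kappa N}$, every ball of radius $\eta$ centered on the sphere of radius $\rho$ contains at least $\phi(\rho,\eta)N$ signals. Indeed, the balls of radius $\eta/2$ around a finite $\eta/2$-net of the sphere have positive probability, and Hoeffding's inequality applies to each. By enlarging $K$, we may assume that $N$ is large.

*Signals near an atom.* Suppose any $2s$ or fewer atoms have smallest singular value at least $\sigma$. Let $\tau\sigma^2>\lambda$ and $0<\varepsilon<\min(\tau\sigma^2-\lambda,\sigma\lambda)$. We claim that an unsaturated signal $y$ with $\|y-\tau d_j\|_2\le\varepsilon$ that satisfies (i) and (ii) of Proposition 2 uses exactly atom $j$.

Let $u$ be its code and $S=\operatorname{supp}u$. By (N1), $u_S=D_S^\dagger y$, all entries of $u_S$ have magnitude at least $\lambda$, and $|d_k^H(y-Du)|\le\lambda$ for $k\notin S$. If $j\notin S$, then
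$$|d_j^H(y-Du)|\ge\tau\operatorname{dist}(d_j,\operatorname{range}D_S)^2-\varepsilon\ge\tau\sigma^2-\varepsilon>\lambda,$$
a contradiction. So $j\in S$ and $\|u-\tau e_j\|_2\le\varepsilon/\sigma<\lambda$, which forces $S=\{j\}$.

*Part (a).* Take $\tau=B$. By coverage, more than $2m$ signals lie within $\varepsilon$ of each $\tau d_j$. By Proposition 2 and the claim, more than $m$ of them use only atom $j$. Thus (A2) holds and Theorem 2 applies.

*Part (b).* Set
$$\beta=\tfrac12\min(B,L),\qquad\sigma=\frac{\beta}{2L\sqrt n},\qquad\tau=\frac{\sigma\beta}2,\qquad\eta=\frac{\sigma\tau}4.$$
With $\phi=\min\{\phi(\beta,\eta),\phi(\tau,\eta)\}$, define
$$\varepsilon_0=\phi\eta^2/2,\qquad\lambda_0=\min\big(\tau\sigma^2,\sqrt{\varepsilon_0/n}\big).$$
For $\lambda<\lambda_0$, choose $\varepsilon$ as above. Assume coverage for $(\beta,\eta)$, $(\tau,\eta)$, and $(\tau,\varepsilon)$.

Let $z$ be any accumulation point, and let $P$ project onto a subspace $V$ of complex dimension $J$ containing its atoms. Since $\|Y-PY\|_F^2\ge\sum_{k>J}\sigma_k(Y)^2$, descent and (3) give $\|PY-DX\|_F^2\le\varepsilon_0N$. At most $\phi N/2$ signals therefore have $\|Py_i-Dx_i\|_2>\eta$. For every $v\in V$ of norm $\beta$ or $\tau$, it follows that at least $\phi N/2>m$ signals satisfy
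$$\|Dx_i-v\|_2\le2\eta.\tag{14}$$

Take $v=\beta w$ with $w\in V$ a unit vector. Then
$$\beta/2\le\beta-2\eta\le|w^HDx_i|\le L\sqrt n\,\|D^Hw\|_2.$$
Thus $\sigma_J(D)\ge\sigma$, and (A1) holds with $s=J$.

Next take $v=\tau d_j$. The signals in (14) satisfy $\|x_i-\tau e_j\|_2\le\tau/2$, so they are unsaturated and use atom $j$. Proposition 2 gives $D'=D$.

Finally, consider a signal within $\varepsilon$ of $\tau d_j$ with $x'_i=x_i$. By (N1), $x_i$ minimizes $\|y_i-Du\|_2^2$ in each coordinate, subject to $\operatorname{supp}u\subset\operatorname{supp}x_i$ and $\|u\|_\infty\le L$. This problem is smooth and strictly convex with separable constraints, so $x_i$ is its unique solution. The least squares solution on this support has norm at most $2\tau/\sigma=\beta<L$, so it equals $x_i$, and the signal is unsaturated. As in part (a), more than $m$ such signals use only atom $j$. This proves (A2). ■

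### 3.7. The Role of the Assumptions

A guarantee for all runs needs some assumption beyond generic data, as the following example shows. It uses a particular admissible choice of $M_r$ at ties.

**Proposition 4** *Let $n_1\ge4$, $2\le r<\min(n_1,n_2)$, $N\ge3$, and $J\ge6n$. For every $Y$ with $\|Y\|_F+8\lambda\sqrt r<L$, some run has period four and no critical iterate.*

*Proof:* Identify vectors with their reshapings. Choose an orthonormal basis $b_a$ of $\mathbb C^{n_1}$ such that, for $l=1,2$, the vector $b_l$ is orthogonal to column $l$ of both $y_1$ and $y_2$. Put $F_{al}=b_ae_l^T$ and
$$W=2\lambda\sum_{l=3}^{r+1}F_{ll},\qquad Z_0=\tfrac\lambda2F_{11},\qquad Z_1=\tfrac\lambda2F_{22},\qquad Z_{k+2}=-Z_k.$$
Give each of signals 1 and 2 three *moving* atoms, used by that signal alone. They contribute $W+Z_{-1}$, $W+Z_{-2}$, and $W+Z_{-3}$, in this order, with positive coefficients.

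Expand $Y-3W(e_1+e_2)^T$ into *static* terms $F_{al}c^H$ of three types: $c$ a multiple of $e_1-e_2$, a multiple of $e_1+e_2$, or supported on $\{3,\dots,N\}$. The first two types need neither $F_{11}$ nor $F_{22}$. Split each term into two of the same type, writing each entry $|\alpha|\chi$, $|\chi|=1$, as $(|\alpha|+2\lambda)\chi-2\lambda\chi$. All nonzero coefficients then have magnitudes in $(\lambda,L)$. This uses at most $6n-2$ atoms; set the others to $e_1$ with zero coefficients. The first two residuals equal $Z_0$, and the rest vanish.

Order the atoms as follows: the first static type, two moving atoms of signal 1, the second static type, the remaining moving atoms, and all others.

Residuals will always have norm at most $\lambda/2$, so no zero coefficient is activated. A moving atom contributing $W+Z_{k-1}$ meets the residual $Z_k$. These are orthogonal, so its coefficient is unchanged. Its update may select $W+Z_k$ as a best rank-$r$ approximation of $W+Z_{k-1}+Z_k$, leaving the residual $Z_{k-1}$.

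The first static type meets equal residuals, and the second meets opposite residuals. Each static atom is orthogonal to the residuals on its support, and the residual matrix annihilates its $c$. Static terms therefore stay fixed.

Since $Z_{k-3}=Z_{k+1}$, an iteration advances every index by one. At each iterate, a residual $Z_k$ has nonzero inner product with the atom contributing $W+Z_{k-2}=W-Z_k$. Its coefficient is nonzero and unsaturated, so the iterate is not critical. ■

## 4. CONCLUSIONS

This paper showed that, for almost all data, identifiable runs of the unmodified DINO-KAT and SOUP-DIL algorithms that meet a spark condition have no limiting ties and converge linearly. For large random training sets, we derived identifiability from conditioning. For $J\le n$ and a small penalty, we derived both assumptions from the initial objective. The limit need not be a local minimizer, and we have not optimized the redundancy $m$ or the sample sizes.
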